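\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{property}{Property}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Pbar}{\overline{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Analysis of the Likelihood Encoder\\ for Lossy Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coding theorems of Song, Cuff and Poor for the likelihood encoder are given a short, self-contained proof. The setting is that of i.i.d.\ sources on standard Borel alphabets, bounded distortion measures, and test channels of finite mutual information. An idealized distribution, in which the desired codewords are planted in the codebooks, has an explicit density $W$ with respect to the true distribution. The inequality $(1-W)^2\ge0$ then transfers error bounds from the idealized system to the true one, whatever the decoder. Achievability of the rate-distortion function, the Wyner-Ziv function and the Berger-Tung inner bound follows with at most one union bound over codewords. No soft-covering lemma, random binning, stochastic decoder or Poisson process is used. The non-asymptotic excess distortion bound of Song, Cuff and Poor for the point-to-point case is also recovered.
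\end{abstract}

\section{Introduction}
Shannon determined the least rate at which an independent and identically distributed (i.i.d.) source can be described within a given distortion \cite{shannon}. Wyner and Ziv solved the problem for a decoder with side information \cite{wz}, and Berger and Tung gave an inner bound for two separate encoders \cite{berger}, \cite{tung}. The textbook proofs of these extensions \cite{elgamal} have two delicate points. Codewords chosen by separate encoders must be shown to have the intended joint behavior, which is the job of the Markov lemma. Also, choosing one codeword changes the conditional distribution of the others, which complicates the analysis of the decoder.

Song, Cuff and Poor \cite{scp} handle both points with the likelihood encoder \cite{cuff}, which selects a codeword at random according to its likelihood. They approximate the system in total variation by an idealized one, and the approximation comes from the soft-covering lemma. For the Berger-Tung bound they pass through three auxiliary distributions to reach a corner point, and then use time-sharing. A related analysis appears in \cite{wkt}.

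The shortest earlier proofs that we know of are those of Yassaee, Aref and Gohari \cite{yag} and of Li and Anantharam \cite{la}. The first combines likelihood encoders with random binning and a stochastic decoder, and applies Jensen's inequality to all of them at once. The second changes the code: codebooks become Poisson processes, and the analysis rests on a matching lemma for such processes. A finite-codebook counterpart of that lemma is given in \cite{pkl}. Another route uses the convex-split lemma and position-based decoding \cite{ajw}, \cite{ay}.

In this work we keep the code of \cite{scp} and compare it with a single idealized distribution. The comparison uses only the density $W$ between the two distributions, a conditional mean of $W$, and $(1-W)^2\geq0$. It applies to every event, so the decoder can be studied entirely in the idealized system, where neither delicate point arises. The idealized distribution is taken from \cite{scp}, \cite{cuff}, \cite{ajw}, and the use of the conditional mean from \cite{yag}. Our contribution is the inequality that joins them, Lemma~\ref{transfer}, and the proofs that result.

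Throughout, sources are i.i.d., distortion measures are bounded, and test channels have finite mutual information. The proofs in \cite{scp} need the same assumptions. Alphabets may be any standard Borel spaces.

Section~\ref{prelim} defines the encoder and proves the lemma. Sections~\ref{p2p}, \ref{secwz} and \ref{bt} treat the three coding problems, and each depends only on Section~\ref{prelim}. Section~\ref{nonasym} proves the non-asymptotic bound \cite[Theorem~1]{scp}. Section~\ref{connection} compares the argument with earlier ones, and Section~\ref{conclude} concludes.

\section{Preliminaries}\label{prelim}
\subsection{Notation}
Logarithms are to base 2, $a^+=\max\{a,0\}$, and all limits are as $n\to\infty$. Functions are measurable, and a reconstruction function $\phi$ acts on sequences letter by letter. A distortion measure $d$ takes values in a bounded interval $[0,d_{\max}]$, and $d(x^n,y^n)=\frac1n\sum_t d(x_t,y_t)$. We write $\Pbar$ for a chosen single-letter distribution and for its i.i.d.\ extension. Mutual informations are computed under $\Pbar$. A message of rate $R$ takes at most $2^{nR}$ values, and encoders may be stochastic.

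\begin{defn}
A sequence of codes \emph{attains} distortion $D$ if $\Pr[d(X^n,Y^n)>D+n^{-1/3}]\to0$, where $X^n$ is the source and $Y^n$ its reconstruction.
\end{defn}

This covers both criteria of \cite{scp}. Since $d$ is bounded, it gives $\limsup\E[d(X^n,Y^n)]\le D$. It also gives $\Pr[d(X^n,Y^n)>D']\to0$ for every $D'>D$.

\subsection{Likelihood Ratios}
For a pair $(X,U)$ with $I(X;U)<\infty$, let
\[
\lambda(x,u)=\frac{d\Pbar_{XU}}{d(\Pbar_X\times\Pbar_U)}(x,u),\qquad
\Lambda(x^n,u^n)=\prod_{t=1}^n\lambda(x_t,u_t).
\]
The same letters are used for other pairs of variables, which the arguments identify.

\begin{property}\label{lr}
The likelihood ratio has the following properties.
\begin{enumerate}
\item[(a)] For almost every $x^n$, $\Lambda(x^n,\cdot)$ is the density of $\Pbar_{U^n|X^n=x^n}$ with respect to $\Pbar_{U^n}$. In particular, it has mean one under $\Pbar_{U^n}$. The same holds with $X$ and $U$ exchanged.
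\item[(b)] Under $\Pbar$, $\Lambda(X^n,U^n)>0$ almost surely, and $\frac1n\log\Lambda(X^n,U^n)\to I(X;U)$ in probability.
\end{enumerate}
\end{property}
The limit is the weak law of large numbers, and the rest follows from the definition of $\lambda$.

\subsection{The Likelihood Encoder}
Consider sources $X_1,\dots,X_K$, each with its own encoder, and side information $Z$, which may be constant. Fix test channels with $I(X_k;U_k)<\infty$, and put
\begin{equation}\label{target}
\Pbar=P_{X_1\cdots X_KZ}\prod_{k=1}^K\Pbar_{U_k|X_k}.
\end{equation}
Encoder $k$ has codewords $U_k^n(1),\dots,U_k^n(N_k)$ drawn from $\Pbar_{U_k^n}$. All codewords are independent of each other and of the sources and side information. Using private randomness, the encoder selects the index $J_k=j$ with probability
\begin{equation}\label{enc}
\frac{\Lambda(X_k^n,U_k^n(j))}{N_kW_k},\qquad\text{where}\quad
W_k=\frac1{N_k}\sum_{i=1}^{N_k}\Lambda(X_k^n,U_k^n(i)).
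\end{equation}
If $W_k=0$, it selects $J_k=1$. This is the encoder of \cite{scp}, because $\Lambda(x^n,u^n)$ is the likelihood of $x^n$ given $u^n$, up to a factor that does not depend on $u^n$.

We write $P$ for the resulting joint distribution of the sources, side information, codebooks and indices. Probabilities under $P$ are thus averages over the codebooks.

\subsection{The Transfer Lemma}
The \emph{idealized distribution} $Q$ generates the same variables in another order. Draw $(X_1^n,\dots,X_K^n,Z^n,U_1^n,\dots,U_K^n)$ from $\Pbar$. Draw the indices $J_k$ independently and uniformly, and set $U_k^n(J_k)=U_k^n$. Fill every other position of codebook $k$ with an independent draw from $\Pbar_{U_k^n}$.

Under either distribution, $U_k^n$ will denote the selected codeword $U_k^n(J_k)$. Let $S$ consist of the sources, side information, indices and selected codewords. Under $Q$, conditioning on $S$ leaves the unselected codewords independent, with their original distributions. Define
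\[
\Lambda_k=\Lambda(X_k^n,U_k^n),\qquad
\Delta=\prod_{k=1}^K\Big(1+\frac{\Lambda_k}{N_k}\Big)-1,\qquad
\epsilon_n=\E_{\Pbar}[\min\{1,\Delta\}].
\]

\begin{lem}\label{transfer}
For every event $B$ determined by $S$, and every event $F$,
\[
P(B\cup F)\le Q(B)+2Q(F)+\epsilon_n .
\]
\end{lem}
\begin{proof}
Let $W=\prod_kW_k$. Take as reference the distribution obtained from $P$ by making the indices uniform and independent of everything else. By \eqref{target} and Property~\ref{lr}(a), $Q$ has density $\prod_k\Lambda_k$, which vanishes where $W=0$. By \eqref{enc}, $P$ has density $W^{-1}\prod_k\Lambda_k$ where $W>0$. Hence
\begin{equation}\label{density}
dQ=W\,dP .
\end{equation}
Under $Q$, given $S$, the likelihood ratios of the unselected codewords are independent and have mean one, so
\begin{equation}\label{mean}
\E_Q[W\mid S]=\prod_k\frac{\Lambda_k+N_k-1}{N_k}\le1+\Delta .
\end{equation}
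Finally,
\begin{equation}\label{square}
\one_{F^c}\ge W\,(2-W-2\cdot\one_F),
\end{equation}
since this reads $W^2\ge0$ on $F$ and $(1-W)^2\ge0$ off $F$. Integrate \eqref{square} with respect to $P$ over $T=B^c\cap\{\Delta\le1\}$, an event determined by $S$. By \eqref{density} and \eqref{mean},
\begin{align*}
1-P(B\cup F)&\ge\E_Q[\one_T(2-W)]-2Q(F)\\
&\ge\E_Q[\one_{B^c}(1-\Delta)^+]-2Q(F)\ \ge\ 1-\epsilon_n-Q(B)-2Q(F).\qedhere
\end{align*}
\end{proof}

Each decoder below estimates the indices $J_k$, and applies one or two reconstruction functions to the corresponding codewords and $Z^n$. From now on, $F$ is the event that some index is estimated incorrectly.

\begin{cor}\label{finish}
If $\lim\frac1n\log N_k>I(X_k;U_k)$ for every $k$, and $Q(F)\to0$, then some sequence of fixed codebooks attains the single-letter distortion $\E_{\Pbar}[d]$ of each reconstruction.
\end{cor}
\begin{proof}
Let $B$ be the event that some reconstruction, if formed from the selected codewords, would have distortion above $\E_{\Pbar}[d]+n^{-1/3}$. Chebyshev's inequality gives $Q(B)\to0$, and Property~\ref{lr}(b) gives $\epsilon_n\to0$. So $P(B\cup F)\to0$. For each $n$, fix codebooks for which the probability of $B\cup F$ is at most this average.
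\end{proof}

\begin{rem}
The total variation approximation used in \cite{scp} is not needed below, but it also follows. For $T=\{\Delta\le1\}$, equations \eqref{density} and \eqref{mean} give $\E_P[\one_T(1-W)^2]=P(T)-\E_Q[\one_T(2-W)]\le\epsilon_n$. Therefore $\|P-Q\|_{TV}=\E_P[(W-1)^+]\le\sqrt{\epsilon_n}+Q(T^c)\le\sqrt{\epsilon_n}+\epsilon_n$.
\end{rem}

\section{The Point-to-Point Rate-Distortion Problem}\label{p2p}
\subsection{Problem Setup and Result Review}
One encoder observes $X^n$ and sends a message of rate $R$, from which the decoder forms $Y^n$. Shannon's function $R(D)$ is the infimum of $I(X;Y)$ over test channels with $\E_{\Pbar}[d(X,Y)]\le D$.

\begin{thm}\label{thmp2p}
Let $d$ be bounded. For every test channel $\Pbar_{Y|X}$ with $I(X;Y)<R$, likelihood encoding at rate $R$ attains distortion $\E_{\Pbar}[d(X,Y)]$.
\end{thm}

Every $R>R(D)$ is therefore achievable with average distortion $D$. If the test channel satisfies $\E_{\Pbar}[d(X,Y)]<D$, as it does in \cite{scp}, the probability of exceeding $D$ also vanishes.

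\subsection{Achievability Proof Using the Transfer Lemma}
Take $K=1$, $U_1=Y$ and $N_1=\lfloor2^{nR}\rfloor$. The encoder sends $J_1$ and the decoder outputs $Y^n(J_1)$. The event $F$ is empty, so Corollary~\ref{finish} applies.\hfill$\blacksquare$

\section{The Wyner-Ziv Problem}\label{secwz}
\subsection{Problem Setup and Result Review}
The pairs $(X_t,Z_t)$ are i.i.d. The encoder sees only $X^n$, while the decoder has $Z^n$ and a message of rate $R$. The Wyner-Ziv function \cite{wz} is the infimum of $I(X;V|Z)$ over distributions $\Pbar=P_{XZ}\Pbar_{V|X}$ and functions $\phi$ with $\E_{\Pbar}[d(X,\phi(V,Z))]\le D$.

\begin{thm}\label{thmwz}
Let $d$ be bounded, and let $\Pbar=P_{XZ}\Pbar_{V|X}$ satisfy $I(X;V)<\infty$. If $R>I(X;V|Z)$, then for every $\phi$, likelihood encoding at rate $R$ attains distortion $\E_{\Pbar}[d(X,\phi(V,Z))]$.
\end{thm}

\subsection{Achievability Proof Using the Transfer Lemma}
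Since $I(X;V|Z)=I(X;V)-I(V;Z)$, there is a number $a$ with $I(X;V)-R<a<I(V;Z)$. Put $R'=a^+$ and $N'=\lfloor2^{nR'}\rfloor$.

\textbf{Codebook generation}: Draw codewords $V^n(m,m')$ for $1\le m\le\lfloor2^{nR}\rfloor$ and $1\le m'\le N'$. The codebook has rate $R+R'>I(X;V)$.

\textbf{Encoder}: Select $J_1=(M,M')$ by \eqref{enc} and send $M$.

\textbf{Decoder}: Find the first $m'$ that maximizes $\Lambda(V^n(M,m'),Z^n)$, and output $\phi(V^n(M,m'),Z^n)$.

\textbf{Analysis}: An error requires a wrong candidate whose score is at least $\Lambda(V^n,Z^n)$. Under $Q$, given $S$, each wrong candidate has mean score one. Markov's inequality and the union bound give
\[
Q(F)\le\E_{\Pbar}\Big[\min\Big\{1,\frac{N'-1}{\Lambda(V^n,Z^n)}\Big\}\Big].
\]
If $R'=0$, this is zero. Otherwise $R'<I(V;Z)$, and it tends to zero by Property~\ref{lr}(b). Corollary~\ref{finish} applies.\hfill$\blacksquare$

\section{The Berger-Tung Inner Bound}\label{bt}
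\subsection{Problem Setup and Result Review}
The pairs $(X_{1t},X_{2t})$ are i.i.d. Encoder $k$ sees only $X_k^n$ and sends a message of rate $R_k$. A single decoder receives both messages and forms $Y_1^n$ and $Y_2^n$, which are judged by distortion measures $d_1$ and $d_2$. The following region is that of \cite{berger}, \cite{tung}.

\begin{thm}\label{thmbt}
Let $d_1,d_2$ be bounded, let $\Pbar=P_{X_1X_2}\Pbar_{U_1|X_1}\Pbar_{U_2|X_2}$, and suppose that the finite rates $R_1,R_2$ satisfy
\begin{equation}\label{region}
R_1>I(X_1;U_1|U_2),\quad R_2>I(X_2;U_2|U_1),\quad R_1+R_2>I(X_1,X_2;U_1,U_2).
\end{equation}
Then for any $\phi_1,\phi_2$, likelihood encoding at rates $(R_1,R_2)$ attains both distortions $\E_{\Pbar}[d_k(X_k,\phi_k(U_1,U_2))]$, $k=1,2$.
\end{thm}

\subsection{Achievability Proof Using the Transfer Lemma}
Write $I_k=I(X_k;U_k)$ and $I_0=I(U_1;U_2)$. All three are at most $I(X_1,X_2;U_1,U_2)$, so they are finite. By the Markov chain $U_1-X_1-X_2-U_2$, the right-hand sides in \eqref{region} equal $I_1-I_0$, $I_2-I_0$ and $I_1+I_2-I_0$. We can therefore choose $a_k>I_k-R_k$ such that $a_1$, $a_2$ and $a_1+a_2$ are all less than $I_0$. Put $R_k'=a_k^+$ and $N_k'=\lfloor2^{nR_k'}\rfloor$. Then $R_1'+R_2'$ is either zero or less than $I_0$.

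\textbf{Codebook generation}: For $k=1,2$, draw codewords $U_k^n(m,m')$ for $1\le m\le\lfloor2^{nR_k}\rfloor$ and $1\le m'\le N_k'$. Codebook $k$ has rate $R_k+R_k'>I_k$.

\textbf{Encoders}: Encoder $k$ selects $J_k=(M_k,M_k')$ by \eqref{enc} and sends $M_k$.

\textbf{Decoder}: Find the first pair $(m_1',m_2')$ that maximizes $\Lambda\big(U_1^n(M_1,m_1'),U_2^n(M_2,m_2')\big)$, and apply $\phi_1$ and $\phi_2$ to these two codewords.

\textbf{Analysis}: Every wrong pair contains an unselected codeword. Under $Q$, given $S$, average over that codeword first. Property~\ref{lr}(a) shows that the pair has mean score one. An error requires a wrong pair whose score is at least $\Lambda(U_1^n,U_2^n)$, so Markov's inequality and the union bound give
\[
Q(F)\le\E_{\Pbar}\Big[\min\Big\{1,\frac{N_1'N_2'-1}{\Lambda(U_1^n,U_2^n)}\Big\}\Big].
\]
This is zero if $R_1'+R_2'=0$, and otherwise tends to zero by Property~\ref{lr}(b). Corollary~\ref{finish} applies.\hfill$\blacksquare$

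\begin{rem}
Every point of \eqref{region} is reached without time-sharing. When $R_1>I_1$ one may take $R_1'=0$, which gives the corner-point code of \cite{scp} with maximum likelihood decoding.
\end{rem}

\section{Non-asymptotic Analysis}\label{nonasym}
We return to the code of Section~\ref{p2p}, with $R\ge0$ and $N=\lfloor2^{nR}\rfloor$. In this section $\lambda=\lambda(X,Y)$, and expectations are under $\Pbar$. The two exponents of \cite{scp} are
\begin{align*}
\eta&=-\log\inf_{\beta>0}\E\big[2^{\beta(d(X,Y)-D)}\big],\\
\gamma&=\sup_{\alpha\ge1,\ \alpha'\le2}\ \frac{\alpha-1}{2\alpha-\alpha'}
\Big(R-\check I_\alpha+(\alpha'-1)(\check I_\alpha-\bar I_{\alpha'})\Big),
\end{align*}
where the indeterminate point $(\alpha,\alpha')=(1,2)$ is omitted, and
\[
(\alpha-1)\check I_\alpha=\log\E[\lambda^{\alpha-1}],\qquad
(\alpha'-1)\bar I_{\alpha'}=2\log\E[\Gamma],\qquad
\Gamma=\sqrt{\E[\lambda^{\alpha'-1}\mid X]} .
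\]
At order one we set $\check I_1=\bar I_1=I(X;Y)$.

\begin{thm}\label{thmexp}
For every test channel with $I(X;Y)<\infty$, every $n$ and every $s\in[0,1]$, the point-to-point likelihood encoder satisfies, on average over the codebook,
\begin{equation}\label{exp1}
P[d(X^n,Y^n)>D]\le2^{-n\eta}+N^{-s}\big(\E[\lambda^s]\big)^n .
\end{equation}
Consequently,
\begin{equation}\label{exp2}
P[d(X^n,Y^n)>D]\le2^{-n\eta}+\sqrt2\cdot2^{-n\gamma}\le\tfrac52\,2^{-n\min\{\eta,\gamma\}} .
\end{equation}
\end{thm}
Taking the infimum of \eqref{exp2} over test channels gives \cite[Theorem~1]{scp}.

\begin{proof}
Apply Lemma~\ref{transfer} with $B=\{d(X^n,Y^n)>D\}$ and $F$ empty. The Chernoff bound gives $Q(B)\le2^{-n\eta}$. Since $\min\{1,x\}\le x^s$, we have $\epsilon_n\le N^{-s}(\E[\lambda^s])^n$. This proves \eqref{exp1}.

Given $(\alpha,\alpha')$, take $s=(\alpha-1)/(2\alpha-\alpha')$, which lies in $[0,\frac12]$. The expression under the supremum in $\gamma$ equals
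\[
sR-(1-2s)\log\E[\lambda^{\alpha-1}]-2s\log\E[\Gamma],
\]
where terms with a zero coefficient are omitted. Because $s=(1-2s)(\alpha-1)+s(\alpha'-1)$, H\"older's inequality and then the Cauchy-Schwarz inequality given $X$ yield
\[
\E[\lambda^s]\le\big(\E[\lambda^{\alpha-1}]\big)^{1-2s}\big(\E[\lambda^{(\alpha'-1)/2}]\big)^{2s}
\le\big(\E[\lambda^{\alpha-1}]\big)^{1-2s}\big(\E[\Gamma]\big)^{2s}.
\]
Hence $\gamma\le\sup_{0\le s\le1/2}\{sR-\log\E[\lambda^s]\}$. For such $s$, the bound $N\ge2^{nR}/2$ gives $N^{-s}\le\sqrt2\cdot2^{-nsR}$. Optimizing \eqref{exp1} over $s\in[0,\frac12]$ proves \eqref{exp2}, since $1+\sqrt2<\frac52$.
\end{proof}

\section{Connection with Earlier Proofs}\label{connection}
\subsection{The Stochastic Likelihood Coder}
The closest argument is that of Yassaee, Aref and Gohari \cite{yag}, which also reaches the Berger-Tung region without time-sharing. Two ideas used here are theirs: to bound the probability of success from below, and to average the encoder's normalizing sum while holding the selected codeword fixed, as in \eqref{mean}. In the point-to-point case their computation already gives Lemma~\ref{transfer} with $F$ empty, and we claim no new idea for that case. Yassaee later used the method to compare distributions in fidelity \cite{fidelity}, and a similar Jensen step appears in the analysis of importance resampling \cite{alv}.

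The simplification comes when there is something to decode. Jensen's inequality needs the success probability to be a convex function of sums over the codebooks. In \cite{yag} this is arranged by using a stochastic decoder. Both encoders, two random binnings and the decoder then enter one expression, which is symmetrized over indices and bins and bounded through the convexity of $1/(w_1w_2w_3)$.

Inequality \eqref{square} uses only the tangent $1/w\ge2-w$. The tangent is linear, so an arbitrary error event enters as a separate term. The encoders are thus analyzed once, for all three problems, and the decoder needs only the usual random coding union bound (see, e.g., \cite{ppv}). Any decoder that is reliable under $Q$ will do, a freedom that \cite{scp} also provides. The price is the factor 2 on $Q(F)$.

\subsection{Planted Codebooks}
For one encoder, $Q$ is the idealized distribution of \cite{scp}, \cite{cuff}, taken jointly with the random codebook. For two encoders it appears in \cite{ajw}, \cite{ay}, on finite alphabets. These works show that $Q$ is close to $P$ in total variation by invoking the soft-covering or convex-split lemma. Lemma~\ref{transfer}, a form of the second moment method, replaces that lemma together with the total variation estimates that follow it.

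\subsection{Poisson Matching}
The coding proofs of Li and Anantharam \cite{la} are very short once their tools are in place. Those tools are an infinite Poisson codebook, the mapping theorem that identifies the distribution of the selected point, and the matching lemma with its conditional version. Here the corresponding preparation is \eqref{density}--\eqref{square}, and the conclusion concerns the finite-codebook likelihood encoder itself. Poisson matching does avoid the auxiliary rates $R_k'$, and it gives sharper second-order bounds for the Wyner-Ziv problem. We do not claim to improve the one-shot bounds of \cite{yag} or \cite{la}.

\section{Conclusion}\label{conclude}
The idealized system has a density with respect to the true one, equal to the product of the encoders' normalizing averages. One quadratic inequality for this density transfers error bounds between the two. For i.i.d.\ sources, bounded distortion and test channels of finite mutual information, this proves the three achievability results of \cite{scp} and its non-asymptotic bound. The only outside tools are elementary inequalities and the weak law of large numbers.

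\end{document}
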